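# Curtailment-Proof Prices for Aggregators in Electricity Markets: A Square-Root Law for the Uplift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under locational marginal pricing, an aggregator of renewable generation can raise its revenue by curtailing output. We ask how far nodal prices must depart from marginal cost to remove this incentive entirely, when the operator observes neither availability nor ownership. We consider lossless DC networks with convex piecewise linear offers, renewable capacity $K$, and prices at renewable buses between zero and a cap $c$. Each aggregator has zero cost and holds at most a share $\theta$ of the capacity at any bus. If $k$ lines have flow limits, one convex program yields prices at which full delivery is a dominant strategy for every aggregator, with uplift (lost opportunity cost) at most $\theta cK\sqrt{(k+1)/8}$. No rule has a better order: the worst-case optimal uplift is $\Theta(\min\{1,\theta\sqrt{k+1}\})\,cK$. On networks of treewidth $\tau$, such prices exist with uplift $\theta cK\sqrt{\tau+1}$ up to logarithmic factors, however many lines are congested. This bound is also optimal in the worst case, up to those factors and the trivial bound $cK$.

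**Index Terms.** Aggregators, strategic curtailment, market power mitigation, locational marginal price (LMP), uplift, treewidth.

## I. Introduction

A growing part of renewable generation reaches the market through aggregators, which control many small installations spread over the grid. The system operator can meter what an aggregator delivers, but it cannot check what the aggregator could have delivered. Mitigation rules that compare output with verified capability are therefore hard to apply.

Azizan Ruhi, Dvijotham, Chen and Wierman [1] showed that this matters. LMPs jump when the set of binding constraints changes, so a very small curtailment can raise the price paid to a whole portfolio. In their test cases, curtailing 1% of output often increased profit by more than 25%. They left two questions open. Which market rules would draw out all available renewable energy while containing this market power? And what happens when there are several aggregators?

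A fixed tariff removes the incentive to curtail, but it says nothing about scarcity or congestion. The LMP carries this information exactly, but it can be manipulated. The design question is thus a quantitative one: how accurate can nodal prices be if curtailment must never pay?

### A. Summary of Contributions

We study this question on arbitrary lossless DC networks, with prices at renewable buses confined to $[0,c]$. A pricing rule sees only the total metered output at each bus. It must make every curtailment unprofitable for every zero-cost aggregator that holds at most a share $\theta$ of the renewable capacity at each bus. We measure its error by the uplift, the quantity minimized by convex hull pricing [2]. There are three results.

First, we construct such a rule by adding a barrier and a quadratic term to the dual of the pricing program (Theorem 3). With $k$ flow-limited lines and total renewable capacity $K$, its uplift is at most $\theta cK\sqrt{(k+1)/8}$. The bound does not depend on the number of buses, the reactances or the offers. Full delivery is exactly a dominant strategy, for any number of aggregators.

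Second, we show that the topology can take the place of the number of limited lines (Theorem 4). Every $n$-bus network of treewidth $\tau$ has such a rule with uplift
$$O\big(\theta cK\sqrt{(\tau+1)\ln(e/\theta)}\,\log 2n\big).$$
This is an existence result, and we do not claim a polynomial-time algorithm for it.

Third, we prove lower bounds for all pricing rules (Theorem 5). In the worst case they match the first result up to a constant and the second up to logarithms, until the trivial bound of order $cK$ is reached. For planar networks the worst-case rate is $\min\{1,\theta n^{1/4}\}\,cK$, up to logarithms. Moreover, on every connected graph, some choice of network data forces uplift that grows as a fixed power of the treewidth, again up to the trivial bound. The cause is loop flow, which lets a thinly spread portfolio act like a concentrated one.

### B. Related Work

Our results draw on three areas: (i) mitigation of market power, (ii) incentives of small participants, and (iii) stable optimization.

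*Mitigating market power in electricity markets.* The closest work is [1], which computes profitable curtailments under the existing rule. Borokhov [3] regulates an identified firm with a Vickrey–Clarke–Groves payment. Contreras-Ocaña, Ortega-Vazquez and Zhang [4] design a non-uniform price for a single storage aggregator. Davoudi, Mou and Qin [5] restrict the schedules or capacities of a monopolistic storage aggregator. These remedies address a known firm. We are not aware of earlier upper or lower bounds on the uplift of ownership-blind prices that deter all curtailment.

*Incentives of small participants.* Roberts and Postlewaite [6] showed that gains from manipulating competitive prices vanish in large economies under a continuity condition, which fails at the price jumps considered here. Differential privacy gives approximate incentive guarantees [7], [8]. Nissim, Smorodinsky and Tennenholtz [9] make such guarantees exact by mixing in a second mechanism, and the last step of our tree construction is similar in spirit. Monotonicity of the payments of groups has also been studied axiomatically in cost sharing [10].

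*Stable optimization.* Kumabe and Yoshida [11] stabilize linear programs by regularization. Gima, Kumabe and Yoshida [12] obtain Lipschitz algorithms for discrete problems by using soft minima in a dynamic program over a shallow tree decomposition. Our second construction shares this outline. The additional work is to handle continuous prices, to bound each price response by the price itself, and to obtain the square root of the treewidth. Adding a barrier to a strongly convex regularizer is a device from bandit learning [13]. The barriers we use come from [14]–[16]. Our lower bound adapts Sobczyk's use of Hadamard matrices to construct subspaces that admit no projection of small norm [17].

## II. System Model

The network is connected and has $n$ buses. Line $l=(i,j)$ has susceptance $\beta_l>0$ and flow limit $\bar f_l\in[0,\infty]$. We write $k$ for the number of lines with a finite limit and $\tau$ for the treewidth of the graph. Radial networks have $\tau\le1$.

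Bus $i$ has a load $d_i$ and a dispatchable injection $g_i$. The injection lies in a compact interval, possibly $\{0\}$, and has a convex piecewise linear offer cost $C_i$.

A set $R$ of $m\ge1$ buses has renewable capacities $K_i>0$, with total $K$. The metered renewable output is a vector $x$ in $X=\prod_{i\in R}[0,K_i]$.

### A. Real-Time Market Price

Having metered $x$, the operator solves the ex-post pricing program
$$
\begin{aligned}
-W(x)=\min_{g,r,f,\varphi}\quad&\sum_i C_i(g_i)+c\sum_{i\in R}(r_i-x_i)^+\\
\text{subject to}\quad&g+r-d=Bf,\\
&f_l=\beta_l(\varphi_i-\varphi_j),\quad |f_l|\le\bar f_l\quad\text{for } l=(i,j).
\end{aligned}\tag{1}
$$
Here $B$ is the incidence matrix and $\varphi$ is the vector of angles. The variable $r_i$ is free for $i\in R$ and zero elsewhere. We assume that (1) is feasible, a condition that does not depend on $x$.

With linear offers and narrow adjustment intervals, (1) is the pricing program of [1] with two slacks added at each renewable bus. A surplus is disposed of for free, and a shortfall is covered at the cap $c>0$.

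The function $W$ is finite, concave and piecewise linear on $\mathbb R^m$. Set $h(\lambda)=\sup_{x\in\mathbb R^m}[W(x)-\lambda\cdot x]$. By conjugate duality,
$$W(x)=\min_\lambda\ [\lambda\cdot x+h(\lambda)].\tag{2}$$

**Definition 1.** The **LMP vectors** at $x$ are the minimizers in (2).

The following standard fact is proved in Appendix A.

**Lemma 1.** *The domain of $h$ is a polytope in $[0,c]^m$. Its linear span $L$ has dimension at most $\min\{m,k+1\}$.*

If $L=\{0\}$, then all LMPs are zero and there is nothing to manipulate. We exclude this case.

## III. The Market Behavior of the Aggregators

### A. Preliminaries

A *pricing rule* is any map $\pi:X\to[0,c]^m$. It may depend on the data of (1) and on a share limit $\theta\in(0,1]$, but not on ownership. Each unit of renewable output at bus $i$ is paid $\pi_i(x)$.

As in [1], aggregators have zero marginal cost, know the system completely, and earn only the revenue from their renewable output. Suppose that an aggregator has available output $y$, and that the metered total would be $x\ge y$ if it delivered all of it. Its profit from curtailing $\alpha$ is
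$$\gamma=(y-\alpha)\cdot\pi(x-\alpha)-y\cdot\pi(x).$$

**Definition 2.** A rule is **$\theta$-curtailment-proof** if $\gamma\le0$ whenever $x\in X$, $0\le\alpha\le y\le x$, and $y_i\le\theta K_i$ for all $i$.

The deliveries $x-y$ of the other producers are arbitrary. Under such a rule, full delivery is therefore a (weakly) dominant strategy for every aggregator within the share limit. The same holds for every cartel whose joint holding is within the limit.

A curtailment can be carried out one bus at a time, and the reduced holding still respects the limit. It thus suffices to verify Definition 2 for $\alpha=\varepsilon e_i$.

### B. Connections between Uplift and Price Accuracy

**Definition 3.** The **uplift** of a price vector $p$ at $x$ is
$$\Delta(p,x)=\max_{x'\in X}\,[W(x')-p\cdot x']-[W(x)-p\cdot x].$$

This is what the rest of the system forgoes by buying $x$ instead of its preferred bundle at prices $p$. We assume that aggregators neither pay nor receive it. For $x$ in the interior of $X$, it vanishes exactly when $p$ is an LMP vector. It is at most the usual duality gap:
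$$\Delta(p,x)\le p\cdot x+h(p)-W(x).\tag{3}$$

The operator's design problem is
$$\Delta^*(\theta)=\inf_{\pi}\ \sup_{x\in X}\Delta(\pi(x),x),$$
where $\pi$ ranges over the $\theta$-curtailment-proof rules. The fixed tariff $\pi_i\equiv c/2$ gives $\Delta^*(\theta)\le cK/2$, because the slopes of $W$ lie in $[0,c]$.

## IV. Optimizing the Pricing Rule

We begin with a rule whose uplift depends on the number of limited lines. We then use the topology to remove that dependence.

### A. A Convex Program for General Networks

Let $R_+$ be the set of buses $i$ for which $\lambda_i$ is not identically zero on $L$. Define the cone
$$\mathcal C=\{\lambda\in L:\lambda_i>0\text{ for all }i\in R_+\}.$$
A *$\nu$-barrier* is a twice continuously differentiable function $F$ on $\mathcal C$ that tends to infinity at the relative boundary and satisfies
$$\nabla^2F(\lambda)[v,v]\ge \frac{v_i^2}{\lambda_i^2},\qquad \nabla F(\lambda)\cdot(\lambda'-\lambda)\le\nu\tag{4}$$
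for all $\lambda\in\mathcal C$, $\lambda'\in\overline{\mathcal C}$, $v\in L$ and $i\in R_+$.

The function $-\sum_{i\in R_+}\ln\lambda_i$ is an $m$-barrier. When few lines are limited, the universal barrier [14], [15] has a smaller parameter. Appendix A includes a direct proof.

**Lemma 2.** *There is a $\nu$-barrier with $\nu=\min\{m,k+1\}$.*

Choose an anchor price vector $\hat\lambda$ and a scale $\sigma>0$, both independent of $x$. Write $\|v\|_K^2=\sum_iK_iv_i^2$, and set
$$a=\frac{\theta K\sigma}{\sqrt{8\nu}},\qquad b=\frac\theta\sigma\sqrt{\frac\nu2}.$$
The rule is
$$\pi(x)=\operatorname*{argmin}_{\lambda\in\mathcal C}\ \lambda\cdot x+h(\lambda)+aF(\lambda)+\frac b2\|\lambda-\hat\lambda\|_K^2.\tag{5}$$

**Theorem 3.** *For any $\nu$-barrier, rule (5) is $\theta$-curtailment-proof. For every $x\in X$ and every LMP vector $\lambda^*$ at $x$,*
$$\Delta(\pi(x),x)\le\theta K\sqrt{\frac\nu8}\left(\sigma+\frac{\|\lambda^*-\hat\lambda\|_K^2}{K\sigma}\right).$$
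*In particular, taking $\hat\lambda_i=\sigma=c/2$ gives*
$$\Delta^*(\theta)\le\theta cK\sqrt{\min\{m,k+1\}/8}.$$

The proof is in Appendix B. The barrier limits the relative rise of the price at the curtailed bus. The quadratic term limits how much of that rise spreads to the rest of the portfolio. Deterrence depends on the product $ab$, whereas the uplift is linear in $a$ and $b$. Balancing the two terms produces the square root.

The cap does not appear in the first bound. The operator can anchor the rule at the day-ahead prices and let $\sigma$ be the typical deviation of real-time prices from them. Whenever the capacity-weighted root mean square deviation is at most $\sigma$, the uplift is at most $\theta\sigma\sqrt{\nu/2}$ per unit of capacity.

With the logarithmic barrier, (5) is the dual of (1) with separable terms added to its objective. Every $\nu$-self-concordant barrier also satisfies (4) [14]. One may therefore use the barrier of Lee and Sidford [16, Theorem 3]. It has $\nu=O((k+1)\log^5 2m)$, and its gradient and Hessian can be approximated in polynomial time.

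### B. A Hierarchical Rule for Networks of Small Treewidth

In a large network many lines may be limited, and Theorem 3 loses its force once $k$ and $m$ exceed $\theta^{-2}$. Our second result does not depend on $k$.

**Theorem 4.** *There is an absolute constant $C$ such that every $n$-bus network of treewidth $\tau$ satisfies, for all $\theta\in(0,1]$,*
$$\Delta^*(\theta)\le C\,\theta cK\sqrt{(\tau+1)\ln(e/\theta)}\;\log 2n .$$

We describe the rule informally here. The details are in Appendix C.

Divide the network into nested regions along a tree decomposition of logarithmic depth. Each node of the tree carries $O(\tau+1)$ dual variables. An ordinary dynamic program would minimize over them and return an LMP vector. We replace each minimum by a soft minimum, at a temperature that grows linearly with the renewable capacity of the region. The variables that govern a large region then respond slowly, which is necessary because an aggregator may have a large stake there. Local variables remain responsive.

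> **Algorithm 1: Soft dynamic programming on a tree decomposition**
>
> 1. From the leaves to the root, compute the soft value of each region as a function of its parent's variables.
> 2. From the root to the leaves, give the variables of each node the corresponding conditional Gibbs distribution.
> 3. Let $\bar\lambda(x)$ be the mean price vector under this distribution.
> 4. Post $\pi(x)=(1-\theta)\bar\lambda(x)+\theta c\mathbf 1$.

The effect of a curtailment on the value of a portfolio is governed by a martingale along one path of the tree. Its increments are sub-Gaussian, and the small premium in step 4 covers its upper tail.

## V. The Cost of Deterring Curtailment

### A. An Illustrative Example

Take one bus with a load of 100 MW, renewable capacity 200 MW, no dispatchable unit, and a cap of 50 dollars per MWh. Total available output is 100.1 MW, of which one aggregator holds 20 MW. The LMP is zero. Curtailing 0.2 MW moves it to the cap and earns the aggregator 990 dollars per hour.

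Now apply (5) with the logarithmic barrier, $\theta=0.1$ and $\hat\lambda=\sigma=25$. The price is 34.01 under full delivery and 34.29 after the same curtailment. The aggregator's hourly revenue would fall from 680.2 to 678.9 dollars. Under full delivery the uplift is 3.4 dollars per hour. It is small because 34.01 is an exact LMP at an output only 0.1 MW away.

### B. Worst-Case Networks

The square roots in Theorems 3 and 4 are unavoidable.

**Theorem 5.** *There are absolute constants $\kappa,\omega>0$ such that the following hold for every $\theta\in(0,1]$, with all line limits positive.*

*(a) For every $k\ge0$, some network with at most $k$ limited lines, at most $2(k+1)$ buses and treewidth at most $k$ has*
$$\Delta^*(\theta)\ge\kappa\min\{1,\theta\sqrt{k+1}\}\,cK.$$

*(b) For every $n\ge1$, some planar network with at most $n$ buses has*
$$\Delta^*(\theta)\ge\kappa\min\{1,\theta n^{1/4}\}\,cK.$$

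*(c) Every connected graph of treewidth $\tau$ is the graph of some network with*
$$\Delta^*(\theta)\ge\kappa\min\{1,\theta(\tau+1)^\omega\}\,cK.$$

The proof is in Appendix D. In the network of part (a), which has $N$ renewable buses, Kirchhoff's laws tie the prices together. For each bus $i$ there is a set of buses whose LMPs sum to $\frac{\sqrt N}2\lambda_i$ plus a constant. A small holding at each of those buses is therefore equivalent to a holding $\sqrt N/2$ times as large at bus $i$.

The proof uses only curtailments of arbitrarily small size, so auditing large curtailments would not help. It also covers randomized rules that deter curtailment in expectation. The mean of such a rule is curtailment-proof, and by convexity its uplift is at most the expected uplift of the rule.

Planar graphs have treewidth $O(\sqrt n)$, by the separator theorem [18]. Theorems 3–5 and the fixed tariff thus give the following.

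**Corollary 6.** *The supremum of $\Delta^*(\theta)/(cK)$ over each class of networks is as follows, where $\tilde\Theta$ hides a factor $O(\sqrt{\ln(e/\theta)}\log 2n)$.*

| Networks | Worst-case optimal uplift, divided by $cK$ |
|---|---|
| At most $k$ limited lines | $\Theta(\min\{1,\theta\sqrt{k+1}\})$ |
| Treewidth at most $\tau$ and at most $n$ buses, with $n\ge2(\tau+1)$ | $\tilde\Theta(\min\{1,\theta\sqrt{\tau+1}\})$ |
| Planar, at most $n$ buses | $\tilde\Theta(\min\{1,\theta n^{1/4}\})$ |

## VI. Concluding Remarks

An operator who can bound market shares can make strategic curtailment unprofitable through prices alone, for all aggregators at once. The worst-case uplift is proportional to the share limit times the square root of the number of limited lines, or of the treewidth up to logarithms. Equivalently, to guarantee an uplift of at most a small fraction $\epsilon$ of $cK$ on all networks with $k$ limited lines, a share limit of order $\epsilon/\sqrt{k+1}$ is necessary and sufficient.

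The results have limits. Uplift measures the accuracy of the price signal, and it does not measure the transfers between producers and consumers that a new rule causes. The lower-bound networks are constructed examples, and real grids may be easier. We do not know whether the logarithms in Theorem 4 are needed, or whether its bound can be attained in polynomial time. Aggregators that also own conventional plant or transmission rights require a separate analysis.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The domain of $h$ is the convex hull of the gradients of the linear pieces of $W$. By (1), $W$ is nondecreasing and $c$-Lipschitz in each coordinate, so these gradients lie in $[0,c]^m$.

Let $v\in\mathbb R^m$ be an injection that sums to zero and induces no flow on any limited line. These are at most $k+1$ linear conditions. Replacing $r$ by $r\pm v$, and adjusting flows and angles, preserves feasibility in (1). Hence $W(x+v)=W(x)$ for all $x$, and every $\lambda$ with $h(\lambda)<\infty$ is orthogonal to all such $v$. ∎

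*Proof of Lemma 2.* Averaging suitable points of $\operatorname{dom}h$ gives a point of $\mathcal C\cap\operatorname{dom}h$. So $\mathcal C$ is a nonempty open cone in $L$, and its closure contains no line. Its dual cone $\mathcal C^*\subset L$ is then full-dimensional and contains no line. Define
$$F(\lambda)=\ln\int_{\mathcal C^*}e^{-\lambda\cdot s}\,ds .$$
Let $s$ be random with density proportional to the integrand. Then $\nabla F(\lambda)=-\mathbb Es$ and $\nabla^2F(\lambda)[v,v]=\operatorname{Var}(v\cdot s)$.

Since $F(t\lambda)=F(\lambda)-(\dim L)\ln t$, we have $\nabla F(\lambda)\cdot\lambda=-\dim L$. Also $\mathbb Es\cdot\lambda'\ge0$ for $\lambda'\in\overline{\mathcal C}$. This proves the second inequality of (4) for any $\nu\ge\dim L$.

For $i\in R_+$, let $\tilde e_i$ be the orthogonal projection of $e_i$ on $L$. It is a nonzero element of $\mathcal C^*$, so any line parallel to it that meets $\mathcal C^*$ does so in a ray. Conditional on this line, $s=s_0+\xi\tilde e_i$, where $\xi$ is exponential with rate $\lambda_i$. The conditional variance of $v\cdot s$ is $v_i^2/\lambda_i^2$, which proves the first inequality.

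Finally, the integral along these rays diverges if $\lambda_i=0$. By Fatou's lemma, $F$ tends to infinity at the boundary. ∎

### B. Proof of Theorem 3

Let $G(\lambda)=aF(\lambda)+\frac b2\|\lambda-\hat\lambda\|_K^2$. The domain of $h$ is compact and meets $\mathcal C$. The function $G$ is strictly convex and tends to infinity at the boundary of $\mathcal C$. Hence (5) has a unique minimizer $\lambda=\pi(x)\in[0,c]^m$. It satisfies
$$(x+\nabla G(\lambda))\cdot(\lambda'-\lambda)+h(\lambda')-h(\lambda)\ge0\quad\text{for all }\lambda'\in\operatorname{dom}h.\tag{6}$$

*Incentives.* Let $\lambda'=\pi(x-\varepsilon e_i)$ with $\varepsilon>0$, and let $v=\lambda'-\lambda$. If $i\notin R_+$, the objective of (5) is unchanged, so $\gamma=0$. Otherwise, add (6) to its counterpart at $x-\varepsilon e_i$ and apply (4):
$$
\varepsilon v_i\ge(\nabla G(\lambda')-\nabla G(\lambda))\cdot v
\ge b\|v\|_K^2+a\int_0^1\frac{v_i^2\,dt}{(\lambda_i+tv_i)^2}
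=b\|v\|_K^2+\frac{av_i^2}{\lambda_i\lambda_i'} .
$$
In particular $\lambda_i'\ge\lambda_i$. The inequality $\varepsilon u-Au^2\le\varepsilon^2/(4A)$ now gives
$$b\|v\|_K^2\le\frac{\varepsilon^2\lambda_i\lambda_i'}{4a}\le\frac{(\varepsilon\lambda_i')^2}{4a}.$$

An admissible holding satisfies $\sum_jy_j^2/K_j\le\theta^2K$, and $\theta^2K=4ab$. By Cauchy–Schwarz,
$$y\cdot v\le2\sqrt{ab}\,\|v\|_K\le\varepsilon\lambda_i'.$$
Therefore $\gamma=y\cdot v-\varepsilon\lambda_i'\le0$.

*Uplift.* Take $\lambda'=\lambda^*$ in (6). By (2), (3), (4) and convexity of the quadratic term,
$$\Delta(\lambda,x)\le\nabla G(\lambda)\cdot(\lambda^*-\lambda)\le a\nu+\frac b2\|\lambda^*-\hat\lambda\|_K^2 .$$
Substituting $a$ and $b$ gives the first bound. If $\hat\lambda_i=\sigma=c/2$, then $\|\lambda^*-\hat\lambda\|_K^2\le K\sigma^2$, and Lemma 2 gives the second. ∎

### C. Proof of Theorem 4

Every $n$-vertex graph of treewidth $\tau$ has a rooted binary tree decomposition with bags of size at most $3(\tau+1)$ and with $D=O(\log 2n)$ levels [19]. Fix such a tree $\mathcal T$. Assign each bus and each line to one node whose bag contains it. Write $t^-$ for the parent of node $t$. At the root, variables indexed by $t^-$ are absent.

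**Lemma 7 (Dual on a tree).** *There are compact boxes $Q_t$ of dimension $n_t\le15(\tau+1)$ and continuous convex functions $h_t$ such that, for all $x\in X$,*
$$W(x)=\min_{z\in\prod_tQ_t}\Big[\lambda\cdot x+\sum_th_t(z_t,z_{t^-})\Big].\tag{7}$$
*For $i\in R$, the variable $\lambda_i\in[0,c]$ is a coordinate of $z_t$, where $t$ is the node to which $i$ is assigned.*

*Proof.* Give node $t$ the following variables:

- the injections and flows of its own buses and lines;
- a copy of the angle of each bus in its bag;
- a power transfer for each adjacent node and each bus that the two bags share.

At node $t$, impose the ranges, flow laws and limits of its own equipment. Also impose one balance equation for each bus in its bag, involving the transfers and only the injections, loads and flows assigned to $t$. For adjacent nodes and each shared bus, impose two *coupling equations*: the angle copies agree, and the two transfers sum to zero.

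The nodes containing a given bus form a subtree. So the balance equations for that bus can be solved for the transfers exactly when their sum holds, and their sum is the original balance equation. The new program is thus equivalent to (1).

Optimal injections are bounded uniformly for $x\in X$. Indeed, comparison with one fixed feasible point bounds each $r_i$ from above, and $\sum_ir_i=\sum_i(d_i-g_i)$ is bounded. Flows, transfers and normalized angles are then bounded too. We may therefore restrict the variables of each node to a polytope $P_t$, independent of $x$, without changing the value on $X$.

By Hoffman's error bound [20], the distance from a point of $\prod_tP_t$ to the feasible set is at most a constant times the $\ell_1$ violation of the coupling equations. The objective is Lipschitz, uniformly in $x$. For large $M$, we can thus replace the coupling equations by $M$ times their $\ell_1$ violation.

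Write this penalty as a maximum over multipliers in $[-M,M]$, and write
$$c(r_i-x_i)^+=\max_{0\le\lambda_i\le c}\lambda_i(r_i-x_i).$$
The minimax theorem exchanges the minimum and the maximum. The inner minimum separates over the polytopes $P_t$. Let $h_t$ be the negative of its $t$-th term, which is convex and continuous in the multipliers.

Let $z_t$ consist of the prices $\lambda_i$ assigned to $t$ and the multipliers between $t$ and its children. It has at most $3(\tau+1)+2\cdot2\cdot3(\tau+1)=15(\tau+1)$ coordinates, and (7) follows. ∎

**The rule.** Let $R_t$ be the set of renewable buses assigned to $t$ or its descendants, and let $K(t)$ be their total capacity. Put $\ell=\ln(e/\theta)$. For a parameter $b>0$ chosen below, define the temperatures
$$\mu_t=\frac{2\ell D\theta^2}{b}\Big(K(t)+\frac K{|\mathcal T|}\Big).$$
Define local costs
$$u_t=h_t(z_t,z_{t^-})+\sum_{i\in R\text{ assigned to }t}\Big[\lambda_ix_i+\frac b2K_i\big(\lambda_i-\tfrac c2\big)^2\Big],\qquad U=\sum_tu_t.$$
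For all $x\in\mathbb R^m$, working from the leaves upward, set
$$A_t=u_t+\sum_{t'\text{ child of }t}V_{t'}(z_t;x),\qquad V_t(z_{t^-};x)=-\mu_t\ln\int_{Q_t}e^{-A_t/\mu_t}\,dz_t.\tag{8}$$
If $n_t=0$, the integral means evaluation. All these functions are smooth in $x$.

Draw $z$ from the root downward, giving $z_t$ the conditional density $e^{(V_t-A_t)/\mu_t}$. Let $\bar\lambda(x)=\mathbb E\lambda$, and define
$$\pi=(1-\theta)\bar\lambda+\theta c\mathbf 1\in[0,c]^m.$$
Differentiating (8) gives $\nabla_xV_t=\mathbb E[\nabla_xA_t\mid z_{t^-}]$. By induction $\bar\lambda=\nabla_xV_{\rm root}$, so the Jacobian of $\bar\lambda$ is symmetric.

**Step 1: two curvature bounds.** The functions $A_t$ and $V_t$ are concave in $x$. This follows by induction from Hölder's inequality.

Moreover, $V_t+\sum_{i\in R_t}x_i^2/(2bK_i)$ is jointly convex in $(z_{t^-},x)$. To see this, note that
$$\lambda_ix_i+\frac b2K_i\big(\lambda_i-\tfrac c2\big)^2+\frac{x_i^2}{2bK_i}=\frac{\big(x_i+bK_i(\lambda_i-\frac c2)\big)^2}{2bK_i}+\frac c2x_i$$
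is jointly convex. The claim then follows by induction from Prékopa's theorem [21], which states that marginals of log-concave functions are log-concave.

Fix $y$ with $0\le y_j\le\theta K_j$ for all $j$. Let $\partial_y$ denote differentiation in $x$ along $y$. For $s>0$, the two curvature bounds give
$$s\,\partial_yA_t\le A_t(x)-A_t(x-sy),\qquad V_t(x)-V_t(x-sy)\le s\,\partial_yV_t+\frac{s^2\theta^2K(t)}{2b}.$$
Put $Z_t=(\partial_yA_t-\partial_yV_t)/\mu_t$. Integrating against the conditional density of $z_t$, and using these two inequalities in turn, yields
$$\mathbb E[e^{sZ_t}\mid z_{t^-}]\le\exp\frac{V_t(x)-V_t(x-sy)-s\,\partial_yV_t}{\mu_t}\le\exp\frac{s^2}{4\ell D}.\tag{9}$$

**Step 2: incentives.** Fix $i\in R$. Let $Z$ be the sum of $Z_t$ over the path from the root to the node of $i$. This path has at most $D$ nodes, so repeated conditioning in (9) gives $\mathbb Ee^{sZ}\le e^{s^2/(4\ell)}$. Since $(Z-1)^+\le e^{s(Z-1)}/s$, the choice $s=2\ell$ gives
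$$\mathbb E(Z-1)^+\le\frac{e^{-\ell}}{2\ell}\le\theta .$$

The variables on this path have joint density $\prod_te^{(V_t-A_t)/\mu_t}$. Its logarithmic derivative along $y$ is $-Z$. By symmetry of the Jacobian and the bounds $0\le\lambda_i\le c$,
$$-y\cdot\frac{\partial\bar\lambda}{\partial x_i}=-\partial_y\bar\lambda_i=\mathbb E[\lambda_iZ]\le\bar\lambda_i+c\,\mathbb E(Z-1)^+\le\bar\lambda_i+\theta c .$$
Multiplying by $1-\theta$ shows that $-y\cdot\partial\pi/\partial x_i\le\pi_i$, for every $x$ and every admissible $y$.

Hence the revenue $(y-\varepsilon e_i)\cdot\pi(x-\varepsilon e_i)$ has nonpositive derivative for $0\le\varepsilon\le y_i$. The rule is $\theta$-curtailment-proof.

**Step 3: uplift.** Fix $x\in X$ and a minimizer $z^*$ in (7). We first show that
$$\mathbb E[U(z)-U(z^*)]\le\sum_t\mu_tn_t.\tag{10}$$

For $0<s<1$, put $z^s=z^*+s(z-z^*)$. Let $A_t^s$ and $V_t^s$ result from (8) when each $u_t(z)$ is replaced by $u_t(z^s)$. Expectations still refer to the original distribution. By Jensen's inequality,
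$$V_t^s-V_t=-\mu_t\ln\mathbb E\big[e^{-(A_t^s-A_t)/\mu_t}\mid z_{t^-}\big]\le\mathbb E[A_t^s-A_t\mid z_{t^-}].$$
Induction and the convexity of $U$ then give
$$V^s_{\rm root}-V_{\rm root}\le\mathbb E[U(z^s)-U(z)]\le-(1-s)\,\mathbb E[U(z)-U(z^*)].$$

On the other hand, the map $z_t\mapsto z_t^s$ sends $Q_t$ into itself and has Jacobian $s^{n_t}$. Changing variables in (8) shows by induction that
$$V_t^s(z_{t^-})\ge V_t(z^s_{t^-})+(\ln s)\sum_{t'}\mu_{t'}n_{t'},$$
where $t'$ runs over $t$ and its descendants. Combine the two estimates at the root, divide by $1-s$, and let $s\to1$. This proves (10).

For any $x'\in X$, taking expectations of the bracket in (7) gives $W(x')\le\bar\lambda\cdot x'+\mathbb E\sum_th_t$. The quadratic part of $U$ lies between $0$ and $bKc^2/8$, and $\sum_tK(t)\le DK$. Therefore (10) yields
$$
\Delta(\bar\lambda,x)\le\mathbb E\Big[\lambda\cdot x+\sum_th_t\Big]-W(x)
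\le\frac{30(\tau+1)\ell D(D+1)\theta^2K}{b}+\frac{bKc^2}8 .
$$

Choose $b$ to make the two terms equal. Passing from $\bar\lambda$ to $\pi$ changes each price by at most $\theta c$, and hence changes the uplift by at most $\theta cK$. We obtain
$$\Delta(\pi(x),x)\le\theta cK\Big(1+\sqrt{15(\tau+1)\,\ell\,D(D+1)}\Big).\qquad\blacksquare$$

### D. Proof of Theorem 5

We take $c=1$. For a subspace $V\subset\mathbb R^N$, write $\rho(z)=\min_{v\in V}\|z-v\|_1$.

**Lemma 8.** *Let $N\ge16$ and $\dim V\le N/2+1$. If $z$ is uniform on $\{-\sigma,\sigma\}^N$, then $\mathbb E\rho(z)\ge\kappa_0\sigma N$, where $\kappa_0=1/120$.*

*Proof.* By scaling, take $\sigma=1$. Let $\zeta$ be uniform on $[-1,1]^N$. Rounding its coordinates independently to signs with means $\zeta_i$ gives a uniform sign vector. Since $\rho$ is convex, it suffices to bound $\mathbb E\rho(\zeta)$.

Put $p=\dim V$ and $r=N-p\ge7N/16$. A basic solution of the $\ell_1$ minimization gives a nearest point $v$ that agrees with $\zeta$ on a set $I$ of $p$ coordinates, where the restriction map $V\to\mathbb R^I$ is bijective.

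For a fixed such $I$, the values $\zeta_I$ determine $v$. The other coordinates of $\zeta$ lie within $\ell_1$ distance $t$ of those of $v$ with probability at most $t^r/r!\le(et/r)^r$. Take $t=r/(16e)$. There are at most $2^N\le8^r$ sets $I$, so $\Pr[\rho(\zeta)\le t]\le2^{-r}\le2^{-7}$. Hence
$$\mathbb E\rho(\zeta)\ge\frac{127}{128}\cdot\frac{7N}{256e}\ge\frac N{120}.\qquad\blacksquare$$

**Step 1: the network.** Let $N\ge16$ be a power of two, and let $H$ be the Sylvester–Hadamard matrix of order $N$. It is symmetric, has entries $\pm1$ and trace zero, and satisfies $H^2=NI$. Define
$$T=\frac{H+\mathbf 1\mathbf 1^{\mathsf T}}{\sqrt N},\qquad V=\operatorname{range}\Big(I-\frac H{\sqrt N}\Big)+\mathbb R\mathbf 1 .$$
The entries of $T$ are $0$ or $2/\sqrt N$. The range of $I-T$ lies in $V$, and $p=\dim V\le N/2+1$. Since $\mathbf 1\in V$, the space $V$ has a basis $w_1,\dots,w_p$ of strictly positive vectors, each with coordinate sum one.

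The network consists of the following:

- $N$ *terminals*, each with load $1$ and renewable capacity $2$, so that $K=2N$;
- $p$ *hubs*, each with a dispatchable injection in a large interval $[-M,M]$, offered at price $1/2$;
- an unlimited line of susceptance $w_{ji}$ from each hub $j$ to each terminal $i$;
- a path of $N-1$ *ties* through the terminals, each with limit zero for now.

The treewidth is at most $p+1\le N-1$, using bags that consist of all hubs and two consecutive terminals. There are at most $2N$ buses.

The ties carry no flow and force the terminal angles to be equal. Hub injections $g_j$ therefore deliver $v=\sum_jg_jw_j\in V$ to the terminals, at cost $\frac12\mathbf 1\cdot v$. At $x=\mathbf 1+z$, the total cost is
$$\tfrac12\mathbf 1\cdot v+\sum_i(-z_i-v_i)^+=\tfrac12\|z+v\|_1-\tfrac12\mathbf 1\cdot z.$$
For $M$ large enough, it follows that
$$W(\mathbf 1+z)=\tfrac12\mathbf 1\cdot z-\tfrac12\rho(z)\qquad\text{for all }z\in[-1,1]^N.\tag{11}$$

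**Step 2: deterrence limits the price response.** Since $\Delta^*(\theta)$ is nondecreasing in $\theta$, we may assume $\theta\le1/\sqrt N\le1/4$. Let $\pi$ be any $\theta$-curtailment-proof rule, and put $S_i=\{j:H_{ij}=1\}$.

For $x\in[\frac12,\frac32]^N$ and $0<\varepsilon\le\theta$, the holding $y=\theta\mathbf 1_{S_i}+\varepsilon e_i$ is admissible. Definition 2 with $\alpha=\varepsilon e_i$ gives
$$\sum_{j\in S_i}\big[\pi_j(x-\varepsilon e_i)-\pi_j(x)\big]\le\frac{\varepsilon\,\pi_i(x)}\theta\le\frac\varepsilon\theta .\tag{12}$$

Let $z$ be uniform on $\{-\sigma,\sigma\}^N$, where $\sigma\le\frac12$. Put $\delta=\pi(\mathbf 1+z)-\frac12\mathbf 1$. Summing (12) over small steps shows that changing $z_i$ from $\sigma$ to $-\sigma$ raises $\sum_{j\in S_i}\delta_j$ by at most $2\sigma/\theta$. Pairing the two values of $z_i$ gives
$$\mathbb E\Big[z_i\sum_{j\in S_i}\delta_j\Big]\ge-\frac{\sigma^2}\theta.$$
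Multiply by $2/\sqrt N$ and sum over $i$:
$$\mathbb E[\delta\cdot Tz]\ge-\frac{2\sqrt N\sigma^2}\theta.\tag{13}$$

**Step 3: a limited response forces uplift.** Let $u=(I-T)z\in V$. Let $z'$ be obtained by clipping each coordinate of $u$ to $[-1,1]$. Then $\rho(z')\le\|u-z'\|_1$, and also $\|\delta\|_\infty\le\frac12$. Use $x'=\mathbf 1+z'$ in Definition 3. By (11),
$$
\begin{aligned}
\Delta(\pi(\mathbf 1+z),\mathbf 1+z)&\ge\delta\cdot(z-z')+\tfrac12\rho(z)-\tfrac12\rho(z')\\
&\ge\delta\cdot Tz+\tfrac12\rho(z)-\|u-z'\|_1 .
\end{aligned}
$$

We have $(|u_j|-1)^+\le u_j^2/4$. Each of $I$, $H/\sqrt N$ and $\mathbf 1\mathbf 1^{\mathsf T}/\sqrt N$ has Frobenius norm $\sqrt N$. Hence
$$\mathbb E\|u-z'\|_1\le\frac{\sigma^2}4\|I-T\|_F^2\le\frac94N\sigma^2\le\frac94\cdot\frac{\sqrt N\sigma^2}\theta .$$
Together with (13) and Lemma 8, this gives
$$\mathbb E\Delta\ge\frac{\kappa_0\sigma N}2-\frac{5\sqrt N\sigma^2}\theta .$$
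The choice $\sigma=\kappa_0\theta\sqrt N/20$ yields $\mathbb E\Delta\ge\kappa_0^2\theta N^{3/2}/80$. For all $\theta\in(0,1]$ we have thus proved
$$\Delta^*(\theta)\ge\frac{\kappa_0^2}{160}\min\{1,\theta\sqrt N\}\,K.\tag{14}$$
Steps 2 and 3 used nothing about the network beyond the capacities and (11).

For small parameters we use a single terminal and no hub. Then (11) holds with $N=1$ and $V=\{0\}$. For $\theta\le\frac14$, the same argument with $S_1=\{1\}$, $T=1$ and $z'=0$ gives $\mathbb E\Delta\ge\sigma/2-\sigma^2/\theta$. At $\sigma=\theta/4$ this equals $\theta/16$. This instance can be placed on any connected graph by leaving the other buses empty and all lines unlimited. After reducing $\kappa$, it covers all bounded values of $k$, $n$ and $\tau$.

**Step 4: part (a).** By Definition 3, changing $W$ by at most $\epsilon$ throughout $X$ changes $\Delta^*$ by at most $2\epsilon$. The value of (1) is continuous and piecewise linear, jointly in $x$ and the tie limits. We may therefore make the tie limits small and positive while keeping half of the bound (14). Taking $N$ to be the largest power of two not exceeding $k+1$ proves (a).

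**Step 5: part (b).** We realize (11) on a planar network with $O(N^2)$ buses.

First we compute $v=\sum_jq_jw_j$ by a planar system of linear equations. Take a $p\times N$ array of square cells. Cell $(j,i)$ has variables $q,s,q',s'$ at the midpoints of its left, top, right and bottom sides, shared with the neighboring cells. It has one more variable $o$ at its center. Its equations are
$$o=s+w_{ji}q,\qquad w_{ji}q'=o-s,\qquad s'=o .$$
Draw these equations in the upper left, upper right and lower parts of the cell, and join each to its variables. The drawing has no crossings. The equations say that $q'=q$ and $s'=s+w_{ji}q$.

Add the equation $s=0$ above each column, and attach the bottom variable of column $i$ to an output node $i$ with coefficient one. The leftmost variables are free, so the possible output vectors form exactly $V$.

Next we make all coefficients positive. If a variable $\xi$ appears in an equation with a negative coefficient, subdivide that edge by a new equation $\xi+\xi'=0$ and a new variable $\xi'$. This preserves planarity.

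Now convert the drawing to a network:

- each variable becomes a hub, with the equipment of Step 1;
- each equation becomes a terminal with no load or generation;
- each output node becomes a renewable terminal, as in Step 1;
- each edge becomes an unlimited line whose susceptance is its coefficient.

Around each hub, join cyclically consecutive neighbors by zero-limit ties, discarding loops and duplicates. The graph stays planar. The ties connect all terminals, because the system of equations is connected.

All terminals now have the same angle, which we take to be zero. The hub angles play the role of the variables, and power balance at each empty terminal is the corresponding equation. The hubs can thus deliver exactly the vectors $v\in V$, within a range that grows with $M$. Conservation of power makes the cost $\frac12\mathbf 1\cdot v$. Hence (11) and (14) hold. Make the tie limits positive as in Step 4, and take $N=\Theta(\sqrt n)$. This proves (b).

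**Step 6: part (c).** For an absolute constant $\omega'>0$, every graph of treewidth $\tau$ has a square grid minor of side $\Omega(\tau^{\omega'})$ [22]. Every simple planar graph with $n'$ vertices is a minor of a square grid of side $O(n')$ [23]. For large $\tau$, the given graph therefore has as a minor a network $\Gamma$ from Step 5, with positive limits and $N=\Omega(\tau^{\omega'/2})$.

Since the graph is connected, we may enlarge the branch sets of this minor so that they partition its vertices. Put the equipment of each bus of $\Gamma$ at one vertex of its branch set. For each line of $\Gamma$, give one corresponding edge the same susceptance and limit. Give susceptance $1/\eta$ to the edges of a spanning tree of each branch set, and susceptance $\eta$ to all remaining edges. Leave these last two kinds of edge unlimited.

By Kirchhoff's formula, the flow of a unit transfer is the average of its path flows over all spanning trees, each weighted by the product of its susceptances. As $\eta\to0$, the weight concentrates on trees that contain all branch-set trees and none of the remaining edges. These correspond to the spanning trees of $\Gamma$, with the same relative weights. So the shift factors of the limited lines converge to those of $\Gamma$.

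In both networks, zero net injection is feasible and satisfies every line limit strictly. Optimal injections are bounded uniformly in $x\in X$ and $\eta$, as in the proof of Lemma 7. Scaling an optimal net injection of either network by $1-o(1)$ therefore makes it feasible in the other. It follows that the functions $W$ converge uniformly on $X$.

For small $\eta$, the new network keeps half of the lower bound for $\Gamma$. This proves (c) with $\omega=\omega'/4$. ∎
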